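\documentclass[a4paper,10pt,notitlepage]{article}

\usepackage{amsthm,amsmath,amssymb,cite}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}

\title{Almost Sure Finite Reduction of Subanalytic Minimax and Chebyshev Problems with Cone Constraints and Rough
Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study nonlinear minimax and Chebyshev problems on a convex polytope or a torus in which only the target function is
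random. The approximating family is $C^2$ and subanalytic, the feasible set is subanalytic, and the target is a smooth
function plus a stationary Gaussian field of Mat\'ern type with smoothness order $s$. For $0<s\le 2$ we prove that,
almost surely, every local solution is a local solution of the discrete problem on at most $d+1$ of its extremal points,
where $d$ is the number of parameters. These points and the values of the target at them avoid any prescribed null set.
Neither convexity nor a constraint qualification is needed. Conversely, every set of positive measure of discrete
problems with interior nodes that have a local solution with all nodes active and (in the Chebyshev case) nonzero error
is realised with positive probability. Under Robinson's constraint qualification we deduce second order necessary
conditions without the envelope term. We also characterise the unconstrained families whose local best approximations
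with interior extremal points almost surely have a complete alternance, and show that rational families in any number of
variables are among them. For every $s>2$ the reduction fails with positive probability for some analytic family.
\end{abstract}

\section{Introduction}

A best polynomial or rational approximation on an interval is determined by finitely many points. It solves the discrete
problem on its alternance, and in the nondegenerate case the alternance is complete, that is, it has one point more than
there are parameters. Much of the theory of Chebyshev approximation rests on these two facts \cite{Braess}. The second
one is lost already for linear problems in several variables, where the Haar condition fails \cite{Mairhuber} and
solutions with too few extremal points are common \cite{OsborneWatson,Goldsztejn}. For general nonlinear families the
first one is lost as well. Extremal points move when the parameters change, and their motion can turn a saddle point of
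the discrete problem into a minimiser of the continuous one. This is the envelope-like effect of Kawasaki
\cite{Kawasaki}. It is usually handled by an additional curvature term \cite{BonnansShapiro} or by the reduction
ansatz, which replaces fixed points with moving ones \cite{HettichKortanek}.

Both difficulties are visible in Dolgopolik's unified theory of optimality conditions for minimax and Chebyshev problems
with cone constraints \cite{Dolgopolik}. There, an alternance is necessary for optimality and a complete alternance is
sufficient, while second order necessary conditions are derived only for finite index sets. It is natural to ask how
often the continuous problem really differs from a discrete one.

Known genericity theorems do not answer this question. For linear problems, strong uniqueness has been studied in the
sense of density and Baire category \cite{NurnbergerSinger,GobernaLopezTodorov,KrooPinkus}. For nonlinear problems,
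second order conditions hold for almost all parameters when one perturbs the constraints and adds a linear function of
the decision variable to the objective \cite{SpingarnRockafellar,DrusvyatskiyIoffeLewis}. In an approximation problem,
however, the family and the constraints are given, and only the target varies. Varying the target does not remove the
degeneracies of the family (Example~\ref{ex:nonneg}), and for smooth targets it does not remove the envelope-like effect
either (Example~\ref{ex:smooth}).

The aim of this article is to show that for rough random targets the continuous problem \emph{is} a generic discrete
problem. We consider a $C^2$ subanalytic family with $d$ parameters on a convex polytope or a torus, and a subanalytic
feasible set. This covers inequality, second order cone, semidefinite and semi-infinite constraints with analytic data.
The target is a smooth function plus a Gaussian field of Mat\'ern type of order $s\le 2$; at $s=2$ its gradient is
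H\"older continuous with every exponent less than one. We prove that almost surely every local solution is a local
solution of a discrete problem on at most $d+1$ extremal points, with an explicit growth estimate, and that the data of
this discrete problem avoid any prescribed null set (Theorem~\ref{thm:main}). Thus, whatever is true of local solutions
of almost all discrete problems is inherited by the continuous problem. For interior nodes the converse holds too
(Theorem~\ref{thm:converse}).

Two consequences concern the gaps mentioned above. First, under Robinson's constraint qualification the second order
necessary conditions for finite index sets hold for the continuous problem, in a strengthened form
(Corollary~\ref{cor:second}). Second, for unconstrained families and solutions with interior extremal points we find
exactly when a complete alternance is almost surely necessary (Theorem~\ref{thm:haar}). In particular, on a torus the
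alternation theorem holds almost surely for rational approximation in any number of variables
(Corollary~\ref{cor:rational}). The bound $s\le2$ cannot be relaxed (Example~\ref{ex:smooth}).

The proof views stationary points as intersections of two sets of $1$-jets of complementary dimensions. One set is
deterministic and is formed by the stationary points of discrete problems. The other consists of the jets at which the
target is touched by a paraboloid, and for a rough target it is vertical almost everywhere. We move the target near each
extremal point separately and apply the area formula. Several ingredients have classical origins. Averaging over motions
with the area formula is the method behind Federer's kinematic formula \cite{FedererCurv}. Lemma~\ref{lem:dim} is an
instance of the isotropy of sets defined by generating functions \cite[Sect.~8.3]{KashiwaraSchapira}.
Lemma~\ref{lem:growth} is modelled on generic quadratic growth \cite{DrusvyatskiyIoffeLewis}, with the nodes in place of
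the linear perturbation. One-dimensional precursors of Lemma~\ref{lem:flat} are the results on convex hulls of Brownian
motion and of integrated (fractional) Brownian motion \cite{Groeneboom,Sinai,Molchan}.

Section~\ref{sect:setting} describes the problem. Section~\ref{sect:discrete} treats discrete problems, and
Section~\ref{sect:jets} contains the probabilistic part of the argument. The reduction theorem and its converse are
proved in Section~\ref{sect:main}. Optimality conditions and examples are collected in Section~\ref{sect:conditions}.

\section{Minimax and Chebyshev problems with a random target}
\label{sect:setting}

\subsection{The problem and its discrete counterparts}

Let $W$ be either a convex polytope with nonempty interior in $M=\R^\ell$ or the torus
$W=M=\R^\ell/2\pi\mathbb{Z}^\ell$, and let $\mathcal{O}\subseteq\R^d$ be open. The following assumptions are in force
everywhere below:
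\begin{enumerate}
\item[(A1)] $f$ is a $C^2$ subanalytic (e.g.\ real analytic) function on an open neighbourhood of $\mathcal{O}\times W$;
\item[(A2)] $\Omega\subseteq\mathcal{O}$ is relatively closed and subanalytic in $\mathcal{O}$.
\end{enumerate}
Assumption (A2) holds for $\Omega=\{x\in A\cap\mathcal{O}\mid G(x)\in K\}$, if $G$ is analytic and the set $A$ and the
finite dimensional cone $K$ are closed and semialgebraic. It remains valid if one adds analytic semi-infinite
constraints with a compact subanalytic index set.

For a target $\psi\in C(W)$ put $e(x,\omega)=f(x,\omega)-\psi(\omega)$ and consider the problem
$$
  \min\: F(x)=\max_{\omega\in W}\max_{\sigma\in S}\sigma e(x,\omega)\quad\text{subject to}\quad x\in\Omega.
  \eqno{(\mathcal{P}_\psi)}
$$
Here $S=\{1\}$ in the minimax case and $S=\{-1,1\}$ in the Chebyshev case. If $\sigma e(x,\omega)=F(x)$, then $\omega$
is called an \emph{extremal point} with \emph{sign} $\sigma$. The set of extremal points is denoted by $W(x)$.

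Faces of $W$ are understood to be relatively open, so that $\interior W$ is one of them. The torus has a single face, on
which we use periodic coordinates ranging over a bounded cube. All balls in $M$ are closed and have radius less than
one. For a face $P$ of dimension $k$ we choose Cartesian coordinates $\omega=(w,v)\in\R^k\times\R^{\ell-k}$ such that
$v=0$ on $P$ and near every point of $P$ the set $W$ coincides with $\R^k\times C_P$, where $C_P$ is a pointed
polyhedral cone. We also fix a linear function $\pi_P$ with $\pi_P(v)\ge|v|$ on $C_P$. For $P=\interior W$ the variable
$v$ is absent.

A \emph{type} is a list of faces $P_1,\dots,P_p$ and signs $\sigma_1,\dots,\sigma_p\in S$. \emph{Data} of this type are
collections $\theta=(\omega_i,y_i)_{i\le p}$ with $\omega_i=(w_i,0)\in P_i$ and $y_i\in\R$. They form an open set
$\Theta\subseteq\R^n$, where $n=p+\sum_i\dim P_i$. The corresponding \emph{discrete problem} is
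$$
  \min\: D_\theta(x)=\max_{1\le i\le p}\sigma_i\big(f(x,\omega_i)-y_i\big)\quad\text{subject to}\quad x\in\Omega.
  \eqno{(\mathcal{D}_\theta)}
$$
Near a point at which all $p$ terms are positive, $D_\theta(x)=\max_i|f(x,\omega_i)-y_i|$.

Fix a locally finite partition of $\Omega$ into subanalytic $C^2$ submanifolds (strata), and let $T(x)$ be the tangent
space at $x$ to the stratum containing $x$.

\begin{definition}
A point $x\in\Omega$ is \emph{stationary for} $\theta$, if all terms in $D_\theta(x)$ are equal and
\begin{equation}\label{eq:stationary}
  \sum_{i=1}^p\alpha_i\sigma_i\nabla_xf(x,\omega_i)\perp T(x)\quad\text{for some }\alpha_i>0\text{ with }
  \sum_{i=1}^p\alpha_i=1 .
\end{equation}
Distinct points $\omega_1,\dots,\omega_p\in W(x)$ form a \emph{support} at $x$, if $x$ is stationary for the data
$(\omega_i,\psi(\omega_i))_{i\le p}$, whose type is given by the faces and the signs of these points.
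\end{definition}

\begin{remark}\label{rem:support}
(i) Every local solution $x_*$ of $(\mathcal{P}_\psi)$ has a support. Indeed, $x_*$ minimises $F$ locally on its
stratum. Hence zero belongs to the convex hull of the projections onto $T(x_*)$ of the signed gradients
$\sigma\nabla_xf(x_*,\omega)$ at the extremal points.

\noindent(ii) By \cite[Prp.~2.16]{Dolgopolik}, a \emph{$p$-point alternance} is a collection of $p$ vectors of rank
$p-1$ that have a vanishing linear combination with positive coefficients. At least one of them is a signed gradient at
an extremal point, and the others are either such gradients or normals to the constraints. Normals are orthogonal to
$T(x)$, so the extremal points of any alternance form a support. The alternance is \emph{complete} if $p=d+1$. In the
unconstrained case an alternance exists at every local solution, and a complete alternance implies the first order
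growth condition $F(x)\ge F(x_*)+c|x-x_*|$ near $x_*$ \cite[Thrms.~2.2, 2.3, 2.8, and 2.19]{Dolgopolik}. \qed
\end{remark}

Our statements are local in $x$, and $\mathcal{O}$ is covered by countably many balls. Therefore in
Sections~\ref{sect:discrete}--\ref{sect:main} we suppose that $\Omega$ is compact. Then $\Omega$, its strata, and the
restriction of $f$ to a compact neighbourhood of $\Omega\times W$ are definable in the o-minimal structure
$\R_{\mathrm{an}}$. We use the following standard facts \cite{DriesMiller}. Sets given by first order formulas are
definable. A definable family of nonempty sets has a definable selection. The domain of a definable map splits into
finitely many $C^2$ manifolds on which the map is $C^2$. A definable set of positive measure has interior points.

\subsection{The target}

\begin{definition}
A \emph{field of order} $s>0$ is a continuous centred stationary Gaussian field $\xi$ on $M$ with two properties. Its
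spectral density (its sequence of spectral weights, if $M$ is the torus) lies between two positive multiples of
$(1+|\zeta|^2)^{-s-\ell/2}$, and its covariance function is $C^\infty$ outside the origin.
\end{definition}

The basic examples are Mat\'ern fields and their periodisations, including the Ornstein--Uhlenbeck process ($\ell=1$,
$s=1/2$). A field of order $s$ has H\"older smoothness of every order less than $s$, and its Cameron--Martin space is
the Sobolev space $H=H^{s+\ell/2}(M)$. We need two facts from the theory of Gaussian measures \cite{Bogachev}.
\begin{enumerate}
\item[(G1)] A shift by an element of the Cameron--Martin space turns a Gaussian measure into an equivalent one. Hence,
by Fubini's theorem, an event has probability zero, if for some $b_1,\dots,b_q$ from this space and almost every $\psi$
the set of $t\in\R^q$ for which $\psi+\sum t_jb_j$ belongs to the event is Lebesgue null. Moreover, every open ball of
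$C(X)$, $X\subset M$ compact, contains $\xi|_X$ with positive probability.

\item[(G2)] If $B_1,\dots,B_p$ are disjoint balls and $\xi_1,\dots,\xi_p$ are independent copies of $\xi$, then the laws
of $(\xi|_{B_i})_{i\le p}$ and $(\xi_i|_{B_i})_{i\le p}$ are equivalent.
\end{enumerate}
To see (G2), recall the Feldman--H\'ajek theorem: centred Gaussian measures with the same Cameron--Martin space $H'$ are
equivalent, if the difference of their covariance kernels lies in the Hilbert tensor product $H'\otimes H'$. In our case
both spaces consist of the restrictions of $H$ to $\bigcup B_i$. The difference of the kernels vanishes on
$B_i\times B_i$ and is smooth on a neighbourhood of $B_i\times B_j$ for $i\ne j$.

By (G1), the laws of $\psi_0+\xi$ and $\xi$ on $W$ are equivalent for any smooth $\psi_0$. We therefore state all
results for $\psi=\xi$. The events to which we apply Fubini's theorem are Suslin sets, and so are universally
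measurable. This includes the event that a section of a Borel set is uncountable
\cite[Thrms.~21.10 and 29.19]{Kechris}.

\section{Discrete problems with generic data}
\label{sect:discrete}

This section is deterministic. Fix a type, and put $g_\theta(x)=(\nabla_wf(x,\omega_i))_{i\le p}$, where the $i$th
gradient is taken along the face $P_i$. Denote by $\mathcal{J}$ the set of all collections
$\big((w_i,\eta_i,y_i)_{i\le p},E\big)$ for which some $x\in\Omega$ is stationary for $\theta=(\omega_i,y_i)_{i\le p}$,
with $g_\theta(x)=(\eta_i)_{i\le p}$ and $D_\theta(x)=E$.

Suppose that these quantities, together with $x$ and $\alpha$, depend smoothly on some parameters and that $x$ stays in
one stratum. Differentiating the equalities $\sigma_i(f(x,\omega_i)-y_i)=E$ and summing them with the weights $\alpha_i$
one obtains from \eqref{eq:stationary} that
\begin{equation}\label{eq:dE}
  dE=\sum_{i=1}^p\alpha_i\sigma_i\big(\langle\eta_i,dw_i\rangle-dy_i\big).
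\end{equation}

\begin{lemma}\label{lem:dim}
The set $\mathcal{J}$ is a finite union of $C^2$ manifolds of dimension at most $n$.
\end{lemma}

\begin{proof}
Adjoin the multipliers $\alpha$ to the elements of $\mathcal{J}$. It is sufficient to bound the dimension $q$ of the
resulting definable set. This set contains a $q$-dimensional $C^2$ manifold on which $x$ can be chosen as a $C^2$
function with values in one stratum. Taking the exterior derivative of \eqref{eq:dE} one gets
$$
  \sum_{i=1}^p\Big(d(\alpha_i\sigma_i\eta_i)\wedge dw_i-d(\alpha_i\sigma_i)\wedge dy_i\Big)=0 .
$$
Thus, the differential of the map to $(w_i,y_i,\alpha_i\sigma_i\eta_i,-\alpha_i\sigma_i)_{i\le p}\in\R^{2n}$ has an
isotropic range, and its rank is at most $n$. On its kernel $dw_i$, $dy_i$ and $d\alpha_i$ vanish. Then $d\eta_i=0$,
because $\alpha_i>0$, and $dE=0$ by \eqref{eq:dE}. The kernel is therefore trivial, and $q\le n$.
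\end{proof}

We call $x_*\in\Omega$ \emph{almost minimal for} $\theta$, if for every $\varepsilon>0$ and all $x\in\Omega$ from some
neighbourhood of $x_*$, which may depend on $\varepsilon$, one has
\begin{equation}\label{eq:almost}
  D_\theta(x)\ge D_\theta(x_*)-\varepsilon|g_\theta(x)-g_\theta(x_*)|^2 .
\end{equation}

\begin{lemma}\label{lem:growth}
There is a null set $N_0\subset\Theta$ with the following property. If $\theta\notin N_0$ and $x_*$ is stationary and
almost minimal for $\theta$, then for some $c>0$ and all $x\in\Omega$ near $x_*$
\begin{equation}\label{eq:growth}
  D_\theta(x)\ge D_\theta(x_*)+c\sum_{i=1}^p\Big(|f(x,\omega_i)-f(x_*,\omega_i)|
  +|\nabla_wf(x,\omega_i)-\nabla_wf(x_*,\omega_i)|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $N_0$ be the definable set of those $\theta$ for which some stationary and almost minimal point violates the
conclusion. Suppose that $N_0$ is not null. Then on some ball $U\subset N_0$ such points $x(\theta)$ and their
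multipliers $\alpha(\theta)$ can be chosen as definable $C^2$ functions with bounded derivatives. We may assume that
$x(\theta)$ stays in one stratum and that $\alpha_i(\theta)\ge a$ for some $a\in(0,1/2]$. The function
$E(\theta)=D_\theta(x(\theta))$ is $C^2$ and satisfies \eqref{eq:dE}. Below, $C$ and the constants in $O(\cdot)$ depend
only on $f$ and these choices.

Let $\tau,\varepsilon\in(0,1)$ be specified later. By definability there are an open set $U'\subset U$ and $r>0$ such
that for every $\theta\in U'$ inequality \eqref{eq:almost} with $x_*=x(\theta)$ holds whenever $x\in\Omega$ and
$|x-x(\theta)|\le r$. Fix $\theta\in U'$ and put $x_*=x(\theta)$. For $x\in\Omega$ close to $x_*$ denote
$$
  \beta_i=\sigma_i\big(f(x,\omega_i)-f(x_*,\omega_i)\big),\qquad
  \gamma_i=\sigma_i\big(\nabla_wf(x,\omega_i)-\nabla_wf(x_*,\omega_i)\big).
$$
Define new data $\tilde\theta\in U'$ by $\tilde w_i=w_i-\tau\gamma_i$ and
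$\tilde y_i=f(x,\tilde\omega_i)-\sigma_iE(\theta)$. Then $D_{\tilde\theta}(x)=E(\theta)$ and
$$
  \tilde y_i-y_i=\sigma_i\beta_i-\tau\langle\nabla_wf(x,\omega_i),\gamma_i\rangle+O(\tau^2|\gamma|^2).
$$
Hence $|\tilde\theta-\theta|\le C(|\beta|+\tau|\gamma|)$, and \eqref{eq:dE} yields
$$
  E(\tilde\theta)=E(\theta)-\sum_i\alpha_i\beta_i+\tau\sum_i\alpha_i|\gamma_i|^2+O(|\beta|^2+\tau^2|\gamma|^2).
$$
Also $|g_{\tilde\theta}(x)-g_{\tilde\theta}(x(\tilde\theta))|\le C(|\beta|+|\gamma|)$. So inequality \eqref{eq:almost}
for the data $\tilde\theta$ gives
$$
  \sum_i\alpha_i\beta_i\ge(a\tau-C\tau^2-C\varepsilon)|\gamma|^2-C|\beta|^2 .
$$
Choose first $\tau$ and then $\varepsilon$ so that the coefficient $c_1$ of $|\gamma|^2$ is positive.

Put $\delta=\max_i\beta_i=D_\theta(x)-D_\theta(x_*)$ and $m=\max_i|\beta_i|$. If $m=\delta$, then
$2\delta\ge m+c_1|\gamma|^2-C|\beta|^2$. Otherwise $\min_i\beta_i=-m$, so that
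$\sum\alpha_i\beta_i\le(1-a)\delta-am$ and $(1-a)\delta\ge am+c_1|\gamma|^2-C|\beta|^2$. Since $\beta\to0$ as
$x\to x_*$, in both cases \eqref{eq:growth} holds. This contradicts the choice of $x(\theta)$.
\end{proof}

\section{Contact jets of a rough field}
\label{sect:jets}

Throughout this section $\xi$ is a field of order $s\le2$. In the periodic case it is lifted to $\R^\ell$.

\subsection{Flat slopes}

Let $X\subset\R^\ell$ be nonempty and compact, and let $u\in C(X)$. Denote by $u^*(z)$ the maximum of
$\langle z,\omega\rangle-u(\omega)$ on $X$ and by $X(z)$ the set on which it is attained. We call a slope $z$
\emph{flat}, if $X(z)=\{\omega_*\}$ and $\sup\{|\omega-\omega_*|\mid\omega\in X(z+\Delta)\}=o(|\Delta|)$. In this case
$u^*(z+\Delta)\le u^*(z)+\langle\Delta,\omega_*\rangle+o(|\Delta|^2)$. Substituting $\Delta=L(\omega-\omega_*)$ with an
arbitrarily large $L$ into the inequality $u(\omega)\ge\langle z+\Delta,\omega\rangle-u^*(z+\Delta)$ one obtains that
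\begin{equation}\label{eq:flat}
  \frac{u(\omega)-u(\omega_*)-\langle z,\omega-\omega_*\rangle}{|\omega-\omega_*|^2}\to+\infty
  \quad\text{as }\omega\to\omega_*,\ \omega\in X .
\end{equation}

\begin{lemma}\label{lem:flat}
Let $X$ be a nonempty compact subset of a ball and $\varphi\in C(X)$. Almost surely, almost every slope is flat for
$u=\xi+\varphi$.
\end{lemma}

\begin{proof}
We start with an auxiliary function. Let $\chi\ge0$ be smooth, supported in the unit ball and equal to one near the
origin. Put
$$
  b_0=\sum_{j\ge1}j^{-1}\chi_j,\qquad \chi_j(\omega)=(\omega^{(1)})^2\chi(2^j\omega).
$$
For $m=2+\ell/2$ scaling gives $\|\chi_j\|_{H^{m\pm1}}\le C2^{\pm j}$. Hence
$|\langle\chi_i,\chi_j\rangle_{H^m}|\le C2^{-|i-j|}$, and $b_0\in H^m\subseteq H$. The function $b_0$ vanishes on the
hyperplane $\omega^{(1)}=0$, and $b_0(\omega)/(\omega^{(1)})^2\to+\infty$ as $\omega\to0$ off this hyperplane.

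By the Alexandrov--Mignot theorem \cite[Thrm.~13.51]{RockafellarWets}, for almost every $z$ the set $X(z)$ is a
singleton $\{\omega_*\}$ and there is a symmetric positive semidefinite matrix $A$ such that
$X(z+\Delta)\subset\omega_*+A\Delta+o(|\Delta|)$. We must show that $A=0$ almost everywhere. It is sufficient to treat
the diagonal entries, say $A_{11}$.

Write $z=(z_1,z')$ and $\omega=(\omega^{(1)},\omega')$. For fixed $u$ and $z'$, let $Z$ be the set of those $z_1$ for
which $A$ exists and $A_{11}>0$, and let $Z'(u,z')$ be its image under the map $z_1\mapsto\omega_*^{(1)}$. This map has
a positive derivative on $Z$, so $Z$ is null whenever $Z'(u,z')$ is null. By Fubini's theorem it remains to prove that
for fixed $\tau$ and $z'$ the event $\tau\in Z'(u,z')$ has probability zero.

On this event $\omega_*$ is the unique maximiser of $\langle z',\omega'\rangle-u$ on the slice
$X_\tau=\{\omega\in X\mid\omega^{(1)}=\tau\}$. So it is determined by $\xi|_{X_\tau}$. Given $\xi|_{X_\tau}$, the field
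is Gaussian and its Cameron--Martin space consists of the elements of $H$ vanishing on $X_\tau$. This space contains
$b=b_0(\cdot-\omega_*)$. In view of (G1), it is sufficient to check that the event cannot contain both $u$ and $u-tb$
with $t>0$.

Suppose that it does, and let $z_1$ and $\tilde z_1$ be the corresponding slopes. The point $\omega_*$ is the same for
both functions. For $u$, choose $\omega_h\in X(z+he_1)$, where $e_1$ is the first basis vector. Then
$\omega_h\to\omega_*$ and $\omega_h^{(1)}-\tau=A_{11}h+o(h)$ as $h\to0$, and
$$
  u(\omega_h)-u(\omega_*)-\langle z,\omega_h-\omega_*\rangle\le h(\omega_h^{(1)}-\tau)=O(h^2).
$$
Since $\omega_*$ is a maximiser for $u-tb$ and the slope $(\tilde z_1,z')$, it follows that
$$
  0\le O(h^2)-tb(\omega_h)+(z_1-\tilde z_1)(\omega_h^{(1)}-\tau).
$$
Take the sign of $h$ for which the last term is nonpositive. Then $b(\omega_h)=O(h^2)$, whereas
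$b(\omega_h)/h^2\to+\infty$. This contradiction completes the proof.
\end{proof}

\subsection{Contact jets and cusps}

\begin{definition}
Let $P$ be a face of dimension $k$ and $u$ be continuous. A triple $(w,\eta,y)\in\R^k\times\R^k\times\R$ with $y=u(w,0)$
is a \emph{contact jet} of $u$ along $P$, if for some $\nu\in\R^{\ell-k}$ the function
$$
  r_\nu(w',v)=u(w',v)-y-\langle\eta,w'-w\rangle-\langle\nu,v\rangle
$$
is such that $r_\nu/\rho^2$ is bounded below as $\rho=|(w'-w,v)|\to0$ with $v\in C_P$. Any such $\nu$ is called
\emph{admissible}. The jet is a \emph{cusp}, if $(r_\nu+t|v|)/\rho^2\to+\infty$ for every admissible $\nu$ and every
$t>0$.
\end{definition}

\begin{lemma}\label{lem:charts}
Almost surely, there are countably many locally Lipschitz maps $z\mapsto(w(z),\eta(z),y(z))$, each defined on a Borel
set $D\subseteq\R^k$ with a distinguished null subset $D^0$, such that:
\begin{enumerate}
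\item every contact jet of $\xi$ along $P$ lies in the image of some $D$, and every contact jet that is not a cusp lies
in the image of some $D^0$;
\item at every point of $D\setminus D^0$ the derivatives of $w$, $y$ and $\eta$ relative to $D$ are $0$, $0$ and the
identity respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a rational ball $B$ meeting $\R^k\times\{0\}$ and $\kappa\in\mathbb{N}$. Put $X=B\cap(\R^k\times C_P)$ and
$u=\xi+\kappa|\omega|^2$. Let $D$ be the set of those $z\in\R^k$ for which there are $(w,0)\in\interior B$ and $\nu$
with
\begin{equation}\label{eq:chart}
  u(\omega)\ge u(w,0)+\langle(z,\nu),\omega-(w,0)\rangle+|\omega-(w,0)|^2\qquad\forall\omega\in X .
\end{equation}
If $(z,w)$ and $(\tilde z,\tilde w)$ are two such pairs, then the two inequalities \eqref{eq:chart} give
\begin{equation}\label{eq:lip}
  2|\tilde w-w|^2\le\langle\tilde z-z,\tilde w-w\rangle,\qquad
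  |u(\tilde w,0)-u(w,0)|\le\max\{|z|,|\tilde z|\}\,|\tilde w-w| .
\end{equation}
Thus, $w=w(z)$ is well defined, and $w(z)$, $y(z)=\xi(w(z),0)$ and $\eta(z)=z-2\kappa w(z)$ are locally Lipschitz. For
this jet of $\xi$, inequality \eqref{eq:chart} says that $r_\nu\ge-(\kappa-1)\rho^2$ on $X$. So every contact jet,
together with any of its admissible vectors $\nu$, arises from some $B$ and $\kappa$.

Let $D\setminus D^0$ consist of those $z\in D$ for which $(z,\nu')$ is flat for almost every $\nu'$. By
Lemma~\ref{lem:flat} and Fubini's theorem, $D^0$ is almost surely null. Let $z\in D\setminus D^0$, let $\nu$ satisfy
\eqref{eq:chart}, and let $t>0$. Since $C_P$ is pointed, the vectors $\nu'$ with $0\le\langle\nu-\nu',v\rangle\le t|v|$
on $C_P$ form a set of positive measure. Choose one of them with $(z,\nu')$ flat. Inequality \eqref{eq:chart} holds for
$\nu'$ too, so \eqref{eq:flat} gives $r_{\nu'}/\rho^2\to+\infty$. As $r_\nu+t|v|\ge r_{\nu'}$, the first statement
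follows.

With $v=0$ the same limit allows one to replace the factor $2$ in \eqref{eq:lip} by an arbitrarily large constant when
$\tilde z\to z$. Hence $|w(\tilde z)-w(z)|=o(|\tilde z-z|)$, and the second statement follows from \eqref{eq:lip}.
\end{proof}

\subsection{Intersection with stationary jets}

Fix a type. Denote by $\mathcal{J}(\psi)$ the set of those elements $\big((w_i,\eta_i,y_i)_{i\le p},E\big)$ of
$\mathcal{J}$ for which the points $\omega_i$ are distinct and, for each $i$, the triple
$(w_i,\sigma_i\eta_i,\sigma_iy_i)$ is a contact jet of $\sigma_i\psi$ along $P_i$.

\begin{proposition}\label{prp:kinematic}
Let $N\subset\Theta$ be a null set. Almost surely, $\mathcal{J}(\xi)$ is countable, and for each of its elements all $p$
contact jets are cusps and $(\omega_i,y_i)_{i\le p}\notin N$.
\end{proposition}

\begin{proof}
We may assume that $N$ is Borel and consider only the elements with $\omega_i\in\interior B_i$, where the $B_i$ are
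fixed disjoint rational balls. By (G2) we may replace $\xi$ on $B_i$ with independent copies $\xi_i$. Changing the signs
of $\xi_i$, $\eta_i$ and $y_i$ if necessary, we may also suppose that $\sigma_i=1$ in the contact condition.

Let $k_i=\dim P_i$. For $\mu=(a_i,c_i,\beta_i)_{i\le p}\in\prod_i(\R^{k_i}\times\R^{k_i}\times\R)$ define the moved
fields
\begin{equation}\label{eq:motion}
  \xi_i^\mu(w,v)=\xi_i(w-a_i,v)+\langle c_i,w-a_i\rangle+\beta_i .
\end{equation}
By stationarity and (G1), the laws of $(\xi_i^\mu|_{B_i})_{i\le p}$ and $(\xi_i|_{B_i})_{i\le p}$ are equivalent. So by
Fubini's theorem it is sufficient to fix realisations $\xi_i$ for which Lemma~\ref{lem:charts} holds and prove the
conclusion for almost every $\mu$.

The motion \eqref{eq:motion} takes a contact jet $(w,\eta,y)$ to $(w+a_i,\eta+c_i,y+\langle c_i,w\rangle+\beta_i)$ and
preserves cusps. By Lemma~\ref{lem:dim}, the set $\mathcal{J}$ is covered by countably many Lipschitz maps
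$\lambda\mapsto\big((\hat w_i,\hat\eta_i,\hat y_i)_{i\le p},\hat E\big)(\lambda)$ with $\lambda\in\R^n$. Fix one of
them, and for each $i$ fix one of the maps $(w_i,\eta_i,y_i)(z_i)$, $z_i\in D_i$, of Lemma~\ref{lem:charts}. The
corresponding jets are matched by the motion $\mu$ if and only if $\mu=\Phi(z,\lambda)$, where $\Phi$ is given by
\begin{equation}\label{eq:Phi}
  a_i=\hat w_i(\lambda)-w_i(z_i),\quad c_i=\hat\eta_i(\lambda)-\eta_i(z_i),\quad
  \beta_i=\hat y_i(\lambda)-y_i(z_i)-\langle c_i,w_i(z_i)\rangle .
\end{equation}
The map $\Phi$ is locally Lipschitz and acts between spaces of the same dimension $p+2\sum k_i$. By the area formula
\cite[Thrm.~3.2.3]{Federer}, almost every $\mu$ has only countably many preimages. This proves the countability.

By the second part of Lemma~\ref{lem:charts}, at almost every point of its domain the differential of $\Phi$ satisfies
$$
  da_i=d\hat w_i,\qquad d\beta_i+\langle dc_i,w_i\rangle=d\hat y_i,\qquad dc_i=d\hat\eta_i-dz_i .
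$$
Therefore
\begin{equation}\label{eq:Jacobian}
  |\det D\Phi(z,\lambda)|=|\det D\hat\theta(\lambda)|,\qquad\text{where }\hat\theta=(\hat w_i,\hat y_i)_{i\le p}.
\end{equation}
The area formula for $\hat\theta$ shows that the right-hand side vanishes almost everywhere on $\hat\theta^{-1}(N)$.
Hence $\Phi$ maps the set where $\hat\theta(\lambda)\in N$ to a null set. It also maps the null set where $z_i\in D_i^0$
for some $i$ to a null set. A countable union over the chosen maps completes the proof.
\end{proof}

\section{Finite reduction}
\label{sect:main}

\subsection{From the continuous problem to discrete problems}

\begin{theorem}\label{thm:main}
Let (A1) and (A2) hold, let $\xi$ be a field of order $s\le2$, and for every type let a null set $N\subset\Theta$ be
given. Then almost surely the problem $(\mathcal{P}_\xi)$ has the following properties:
\begin{enumerate}
\item for every $x\in\Omega$ the set $W(x)$ consists of at most $d+1$ points;
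\item for every support $\omega_1,\dots,\omega_p$ at any $x\in\Omega$ the data
$\theta=(\omega_i,\xi(\omega_i))_{i\le p}$ do not belong to $N$;
\item if $x_*$ is a local solution and $\theta$ are the data of any support at $x_*$, then $x_*$ is a local solution of
$(\mathcal{D}_\theta)$, and the growth estimate \eqref{eq:growth} holds for some $c>0$ and all $x\in\Omega$ near $x_*$.
\end{enumerate}
In particular, almost surely a feasible point $x_*$ is a local solution if and only if it is a local solution of the
problem obtained by replacing $W$ with the finite set $W(x_*)$.
\end{theorem}

\begin{proof}
\textbf{Part 1.} Fix disjoint rational balls $B_0,\dots,B_{d+1}$ meeting $W$ and signs $\sigma_j$. The functions
$\varphi_j(x)=\max_{B_j\cap W}\sigma_je(x,\cdot)$ are locally Lipschitz. Choose smooth $b_j$ equal to $\sigma_j$ on
$B_j$ and to zero on the other balls. Adding $\sum t_jb_j$ to the target replaces $\varphi_j$ by $\varphi_j-t_j$. These
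$d+2$ numbers can coincide at some $x$ only if $t$ lies in the image of the locally Lipschitz map
$(x,E)\mapsto(\varphi_j(x)-E)_j$ from $\R^{d+1}$ to $\R^{d+2}$. This image is null, and the claim follows from (G1). In
the Chebyshev case it implies that $F>0$ on $\Omega$, so every extremal point has a unique sign.

\textbf{Part 2.} Let $\omega_1,\dots,\omega_p$ be a support at $x$ and $E=F(x)$. Then
$\sigma_i\xi\ge\sigma_if(x,\cdot)-E$ on $W$, with equality at $\omega_i$. Consequently,
$$
  \big((w_i,\nabla_wf(x,\omega_i),\xi(\omega_i))_{i\le p},E\big)\in\mathcal{J}(\xi),
$$
and the vectors $\sigma_i\nabla_vf(x,\omega_i)$ are admissible. Apply Proposition~\ref{prp:kinematic} to $N\cup N_0$,
where $N_0$ is from Lemma~\ref{lem:growth}. Almost surely, for all supports one has $\theta\notin N\cup N_0$ and, for
all $i$ and $t>0$,
\begin{equation}\label{eq:cusp}
  \frac{E-\sigma_ie(x,\omega)+t|v|}{|\omega-\omega_i|^2}\to+\infty\quad\text{as }\omega=(w,v)\to\omega_i,\ \omega\in W.
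\end{equation}

\textbf{Part 3.} We first exclude one more null event. It will account for the extremal points outside the support and
for the directions transversal to the faces.

Fix a type, disjoint rational balls $B_1,\dots,B_q$ with $q\ge p$, additional signs $\sigma_{p+1},\dots,\sigma_q$, and a
closed rational ball $U\subset\R^d$ meeting $\Omega$. Choose a smooth compactly supported function $b$ with
$b=\sigma_i\pi_{P_i}(v)$ on $B_i$ for $i\le p$ and $b=\sigma_i$ on $B_i$ for $i>p$. For a target $\psi$, let $V(\psi)$
be the minimum of $F$ on $\Omega\cap U$. Let $\mathcal{E}(\psi)$ be the set of levels $E$ of those elements of
$\mathcal{J}(\psi)$ for which $\omega_i\in\interior B_i$, $i\le p$. Consider the event
\begin{equation}\label{eq:event}
  V(\psi)\in\mathcal{E}(\psi),\qquad V(\psi+tb)<V(\psi)\quad\text{for all sufficiently small }t>0 .
\end{equation}
Adding a linear function of $v$ does not change contact jets, so $\mathcal{E}(\psi+tb)=\mathcal{E}(\psi)$ for all $t$.
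This set is almost surely countable by Proposition~\ref{prp:kinematic}. For each $E$, only countably many points of the
set $\{t\mid V(\psi+tb)=E\}$ are isolated from the right. So almost every line parallel to $b$ meets the event
\eqref{eq:event} in a countable set. By (G1) the event is null, and we exclude it for all of the countably many choices
made above.

Now let $x_*$ be a local solution, $E=F(x_*)$, and let $\omega_1,\dots,\omega_p$ be a support at $x_*$ with data
$\theta$. By Lemma~\ref{lem:growth} it is sufficient to show that $x_*$ is almost minimal for $\theta$. Suppose that it
is not. Then there are $\varepsilon>0$ and $x_k\to x_*$ in $\Omega$ such that
\begin{equation}\label{eq:descent}
  D_\theta(x_k)<E-\varepsilon g_k^2,\qquad g_k=|g_\theta(x_k)-g_\theta(x_*)| .
\end{equation}
Let $\omega_{p+1},\dots,\omega_q$ be the remaining extremal points. Choose small disjoint rational balls $B_i$ with
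$\omega_i\in\interior B_i$, and a rational ball $U$ such that $x_*\in\interior U$ and $x_*$ minimises $F$ on
$\Omega\cap U$. Then $V(\xi)=E\in\mathcal{E}(\xi)$.

Let $e_t=e-tb$ be the error for the target $\xi+tb$. By the choice of $b$, for every sufficiently small $t>0$ one has
\begin{equation}\label{eq:strict}
  \sigma e_t(x_*,\omega)<E\quad\text{for all }(\omega,\sigma)\in W\times S\text{ other than }(\omega_i,\sigma_i),\ i\le p.
\end{equation}
Fix such $t$ and $i\le p$, and put $\rho=|\omega-\omega_i|$. By \eqref{eq:cusp}, on some neighbourhood of $\omega_i$ in
$W$ one has
$$
  \sigma_ie_t(x_*,\omega)\le\sigma_ie(x_*,\omega)-t|v|\le E-(1+1/\varepsilon)\rho^2-t|v|/2 .
$$
The functions $f_k=\sigma_i(f(x_k,\cdot)-f(x_*,\cdot))$ tend to zero in $C^2$. Hence for large $k$ on this
neighbourhood $f_k(\omega)\le f_k(\omega_i)+g_k\rho+t|v|/2+\rho^2$. Moreover, $E+f_k(\omega_i)\le D_\theta(x_k)$. Adding
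these inequalities and using \eqref{eq:descent} one gets
$$
  \sigma_ie_t(x_k,\omega)\le D_\theta(x_k)+g_k\rho-\rho^2/\varepsilon\le D_\theta(x_k)+\varepsilon g_k^2/4<E .
$$
For all other pairs $(\omega,\sigma)$ the inequality $\sigma e_t(x_k,\omega)<E$ holds for large $k$ by \eqref{eq:strict}
and compactness. Thus, $V(\xi+tb)<E$ for every sufficiently small $t>0$. This means that $\xi$ belongs to the excluded
event \eqref{eq:event}, a contradiction.

The last statement of the theorem follows from Part~3, Remark~\ref{rem:support}, and the fact that replacing $W$ with
$W(x_*)$ does not increase $F$ and does not change $F(x_*)$.
\end{proof}

\subsection{From discrete problems to the continuous problem}

The next theorem shows that, for interior nodes, Theorem~\ref{thm:main} gives the only restrictions on the discrete
problems that can appear.

\begin{theorem}\label{thm:converse}
Let (A1) and (A2) hold, and let $\xi$ be a field of order $s\le2$. Fix a type with $P_i=\interior W$ for all $i$, and a
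Borel set $Z\subset\Theta$ of positive measure. Suppose that for every $\theta\in Z$ the problem $(\mathcal{D}_\theta)$
has a local solution at which all $p$ terms are equal, and are positive in the Chebyshev case. Then with positive
probability $(\mathcal{P}_\xi)$ has a local solution with exactly $p$ extremal points $\omega_i$, whose signs are
$\sigma_i$ and whose data $(\omega_i,\xi(\omega_i))_{i\le p}$ belong to $Z$.
\end{theorem}

\begin{proof}
By definability there are data $\theta^0$ with distinct nodes $\omega_i^0$ such that every neighbourhood of $\theta^0$
meets $Z$ in a set of positive measure, and near $\theta^0$ the required solutions $x(\theta)$ can be chosen as a $C^2$
function. Put $E(\theta)=D_\theta(x(\theta))$ and $f^i_\theta=f(x(\theta),\cdot)-\sigma_iE(\theta)$, so that
$f^i_\theta(\omega_i)=y_i$.

Choose small balls $B_i$ centred at $\omega_i^0$ whose doubles $B_i'$ are disjoint and lie in $\interior W$. Choose also
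$\psi_1\in C(W)$ such that $\sigma_i(\psi_1-f^i_{\theta^0})=2|\omega-\omega_i^0|^2$ on $B_i'$ and
\begin{equation}\label{eq:psi1}
  \sigma\big(f(x(\theta^0),\omega)-\psi_1(\omega)\big)<E(\theta^0)\quad\text{for all }(\omega,\sigma)
  \text{ other than }(\omega_i^0,\sigma_i).
\end{equation}
Fix a small $\varepsilon>0$. Let $\mathcal{H}$ be the event that $|\psi-\psi_1|<\varepsilon$ on $\bigcup B_i$ and that
for some $\theta\in Z$ with $|\theta-\theta^0|<\varepsilon$ one has
\begin{equation}\label{eq:H}
  \psi(\omega_i)=y_i,\qquad\sigma_i(\psi-f^i_\theta)\ge\tfrac12|\omega-\omega_i|^2\ \text{ on }B_i,\qquad i\le p .
\end{equation}

Let us show that $\mathcal{H}$ has positive probability. Take independent copies $\xi_i$ of $\xi$ and a small
$\delta>0$. With positive probability $|\xi_i-\psi_1|<\delta$ on $B_i'$ for all $i$. Fix such realisations for which
almost every slope is flat for
$$
  u_i=\sigma_i(\xi_i-f^i_{\theta^0})-|\omega-\omega_i^0|^2\quad\text{on }B_i' .
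$$
For $|z_i|<\delta$ let $w_i=w_i(z_i)$ be a maximiser of $\langle z_i,\cdot\rangle-u_i$. It is uniformly close to
$\omega_i^0$ when $\delta$ is small. On $B_i'$ the function $\sigma_i(\xi_i-f^i_{\theta^0})$ majorises the sum of
$|\omega-w_i|^2$ and an affine function with slope $z_i+2(w_i-\omega_i^0)$, with equality at $w_i$.

For $\theta\in Z$ with $|\theta-\theta^0|<\delta$, let $\mu=\Phi(z,\theta)$ be the motion \eqref{eq:motion},
\eqref{eq:Phi} that takes the jets
$$
  \Big(w_i,\ \nabla f^i_{\theta^0}(w_i)+\sigma_i\big(z_i+2(w_i-\omega_i^0)\big),\ \xi_i(w_i)\Big)
  \quad\text{to}\quad\big(\omega_i,\nabla f^i_\theta(\omega_i),y_i\big).
$$
The motion $\mu$ is small together with $\delta$. On $B_i$ one has
$\sigma_i(\xi_i^\mu-f^i_\theta)\ge|\omega-\omega_i|^2+h_i$, where $h_i$ differs from
$\sigma_i(f^i_{\theta^0}(\cdot-a_i)-f^i_\theta)$ by an affine function and vanishes at $\omega_i$ together with its
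gradient. The Hessian of $h_i$ is small, so the fields $\xi_i^\mu$ belong to $\mathcal{H}$ for small $\delta$.

At flat slopes the derivatives of $w_i(z_i)$ and $\xi_i(w_i(z_i))$ vanish (cf.\ \eqref{eq:lip}). As in
\eqref{eq:Jacobian}, $\Phi$ is differentiable there with $|\det D\Phi|=1$. A map is Lipschitz on each of countably many
pieces of the set where it is differentiable \cite[Thrm.~3.1.8]{Federer}. So by the area formula the motions $\mu$
obtained above form a set of positive measure. By Fubini's theorem, for some fixed $\mu$ the moved fields belong to
$\mathcal{H}$ with positive probability. By stationarity, (G1) and (G2), so does $\xi$.

It remains to control $\xi$ outside the balls. By separability, for some $\psi_2\in C(W)$ the event
$\{\xi\in\mathcal{H},\ \|\xi-\psi_2\|_\infty<\varepsilon\}$ has positive probability. Then
$|\psi_2-\psi_1|<2\varepsilon$ on $\bigcup B_i$, so $\|\psi_2+b-\psi_1\|_\infty<3\varepsilon$ for some smooth $b$
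vanishing on these balls. The shift by $b$ preserves $\mathcal{H}$. Hence by (G1) with positive probability
$\xi\in\mathcal{H}$ and $\|\xi-\psi_1\|_\infty<4\varepsilon$. If $\varepsilon$ is small, then on this event
\eqref{eq:psi1} and \eqref{eq:H} imply that the extremal points at $x(\theta)$ are exactly the $\omega_i$, with signs
$\sigma_i$. Finally, $F\ge D_\theta$ with equality at $x(\theta)$, so $x(\theta)$ is a local solution of
$(\mathcal{P}_\xi)$.
\end{proof}

\section{Almost sure optimality conditions}
\label{sect:conditions}

\subsection{Second order optimality conditions}

Let $\Omega=\{x\in A\cap\mathcal{O}\mid G(x)\in K\}$, where $A$ is a closed convex set, $K$ is a closed convex cone in a
Banach space and $G$ is of class $C^2$. Let $x_*\in\interior A$ be feasible and $W(x_*)$ be finite. Denote by
$\sigma_\omega$ the sign of $\omega\in W(x_*)$ and put
$$
  L(x,\lambda,\alpha)=\sum_{\omega\in W(x_*)}\alpha_\omega\sigma_\omega f(x,\omega)+\langle\lambda,G(x)\rangle .
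$$
Let $\mathcal{M}(x_*)$ consist of the pairs $(\lambda,\alpha)$ such that $\alpha$ is a probability vector, $\lambda$ is
normal to $K$ at $G(x_*)$, and $\nabla_xL(x_*,\lambda,\alpha)=0$. A direction $h$ is \emph{critical}, if $DG(x_*)h$ is
tangent to $K$ at $G(x_*)$ and $F'(x_*,h)\le0$. For a critical $h$ and a convex subset $\mathcal{T}$ of the outer second
order tangent set $T_K^2(G(x_*),DG(x_*)h)$ define
$$
  \mathcal{Q}(h,\mathcal{T})=\sup_{(\lambda,\alpha)\in\mathcal{M}(x_*)}
  \Big(\langle h,\nabla^2_{xx}L(x_*,\lambda,\alpha)h\rangle-\sup_{z\in\mathcal{T}}\langle\lambda,z\rangle\Big).
$$
Recall Robinson's constraint qualification (RCQ): $0\in\interior\{G(x_*)+DG(x_*)(A-x_*)-K\}$. By
\cite[Thrm.~3.1]{Dolgopolik}, if the \emph{whole} index set is finite and $x_*\in\interior A$ is a local solution
satisfying RCQ, then $\mathcal{Q}(h,\mathcal{T})\ge0$ for all such $h$ and $\mathcal{T}$.

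For a support $\omega_1,\dots,\omega_p$ at $x_*$ introduce the quadratic form
$$
  Q(h)=\sum_{i=1}^p\Big(q_h(\omega_i)^2+|\nabla_wq_h(\omega_i)|^2\Big),\qquad
  q_h(\omega)=\langle\nabla_xf(x_*,\omega),h\rangle .
$$

\begin{corollary}\label{cor:second}
Let (A1) and (A2) hold, and let $\xi$ be a field of order $s\le2$. Almost surely, for every local solution $x_*$ of
$(\mathcal{P}_\xi)$ and every support at $x_*$:
\begin{enumerate}
\item if $x_*\in\interior A$ and RCQ holds at $x_*$, then there is $c>0$ such that $\mathcal{Q}(h,\mathcal{T})\ge cQ(h)$
for all critical $h$ and all $\mathcal{T}$ as above;
\item if $Q(h)>0$ for all nonzero $h$ from the contingent cone to $\Omega$ at $x_*$, then for some $c>0$ one has
$F(x)\ge F(x_*)+c|x-x_*|^2$ for all $x\in\Omega$ near $x_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:growth} and Taylor's formula,
$F(x)\ge D_\theta(x)\ge F(x_*)+cQ(x-x_*)+o(|x-x_*|^2)$ on $\Omega$. This gives the second statement. It also shows that
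for every $\varepsilon>0$ the point $x_*$ is a local minimiser on $\Omega$ of the maximum of the finitely many $C^2$
functions
$$
  \sigma_\omega e(x,\omega)-cQ(x-x_*)+\varepsilon|x-x_*|^2,\qquad\omega\in W(x_*).
$$
This problem has the same multipliers and critical directions as $(\mathcal{P}_\xi)$. The cited theorem gives
$\mathcal{Q}(h,\mathcal{T})\ge2cQ(h)-2\varepsilon|h|^2$, and it remains to let $\varepsilon\to0$.
\end{proof}

\begin{remark}
If $K$ is polyhedral, one can take $\mathcal{T}=\{0\}$. The inequality $\mathcal{Q}(h,\{0\})>0$ for all nonzero critical
$h$ is the sufficient condition of \cite[Thrm.~3.3]{Dolgopolik}. So under the assumptions of the first part of the
corollary this condition is almost surely also necessary, except in the directions $h$ for which $q_h$ has a double zero
along the face at every point of the support. \qed
\end{remark}

\subsection{Alternance optimality conditions}

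\begin{theorem}\label{thm:haar}
Consider the Chebyshev problem with $\Omega=\mathcal{O}$. Let (A1) hold, and let $\xi$ be a field of order $s\le2$. Then
the following two statements are equivalent:
\begin{enumerate}
\item almost surely, a complete alternance exists at every local solution $x_*$ of $(\mathcal{P}_\xi)$ with
$W(x_*)\subset\interior W$;
\item for every $p\le d$ and almost all $(\omega_i,y_i)_{i\le p}\in(\interior W\times\R)^p$, every local minimiser of
$\max_i|f(x,\omega_i)-y_i|$ on $\mathcal{O}$ interpolates the data.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the second statement hold. Apply Theorem~\ref{thm:main}, taking as $N$ the exceptional sets from this statement. At
a local solution $x_*$ with $W(x_*)\subset\interior W$ there is a $p$-point alternance, and its points form a support.
Hence $x_*$ is a local solution of a $p$-point discrete problem with data outside $N$ and with value $F(x_*)>0$. This is
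possible only for $p=d+1$.

Suppose that the second statement fails. Discard the terms that are inactive at a noninterpolating local minimiser.
Since a projection of a set of positive measure is not null, for some type with $p\le d$ one obtains a set $Z$
satisfying the assumptions of Theorem~\ref{thm:converse}. So with positive probability there is a local solution that
has at most $d$ extremal points, all of them interior. A complete alternance cannot exist at this solution.
\end{proof}

Let $\mathcal{R}_1$ and $\mathcal{R}_2$ be spaces of dimensions $m_1,m_2\ge1$ consisting of functions analytic on a
connected neighbourhood of $W$. Fix $\omega_0\in W$. Consider the fractions $f=R_1/R_2$ with $R_j\in\mathcal{R}_j$,
$R_2>0$ on $W$ and $R_2(\omega_0)=1$. The pairs $(R_1,R_2)$ form an open convex subset $\mathcal{O}$, assumed nonempty,
of an affine space of dimension $d=m_1+m_2-1$.

\begin{corollary}\label{cor:rational}
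Let $\xi$ be a field of order $s\le2$. Almost surely, a fraction whose extremal points all lie in $\interior W$ (on the
torus, any fraction) is a best uniform approximation of $\xi$ if and only if a complete alternance exists at it. In this
case it has exactly $m_1+m_2$ extremal points, it is the only best approximation, and the first order growth condition
holds at it.
\end{corollary}

\begin{proof}
We check the second statement of Theorem~\ref{thm:haar}. Let $R_1/R_2$ be a local minimiser of a discrete problem with
value $E>0$. After discarding the nodes with zero multipliers, one may assume that \eqref{eq:stationary} holds with
$p\le d$. Put $\lambda_i=\alpha_i\sigma_i/R_2(\omega_i)\ne0$. Condition \eqref{eq:stationary} says that
$$
  \sum_{i=1}^p\lambda_i\big(R_1'(\omega_i)-(y_i+\sigma_iE)R_2'(\omega_i)\big)=0
$$
for all $R_j'\in\mathcal{R}_j$ with $R_2'(\omega_0)=0$. It holds for $(R_1',R_2')=(R_1,R_2)$ as well, and hence for all
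pairs. Thus, the vector $\lambda$ annihilates $\mathcal{R}_1$ at the nodes, while the vector $\mu$ with
$\mu_i=\lambda_i(y_i+\sigma_iE)$ annihilates $\mathcal{R}_2$.

By analyticity, for almost all nodes both evaluation maps have maximal rank. Then $p>m_1$, and after normalising
$\lambda_1=1$ the numbers $y_i=\mu_i/\lambda_i-\sigma_iE$ depend smoothly on
$$
  (p-m_1-1)+\max\{p-m_2,0\}+1<p
$$
parameters. So they form a null set, as required.

Theorem~\ref{thm:haar} now gives the necessity of a complete alternance, and Part~1 of Theorem~\ref{thm:main} gives the
number of extremal points. Conversely, a complete alternance implies the first order growth condition. The sublevel sets
of $F$ in $\mathcal{O}$ are convex, so a strict local minimiser is the unique global one.
\end{proof}

The corollary makes no claim that a best rational approximation exists.

\subsection{Examples}

The first example shows that the restriction $s\le2$ is sharp.

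\begin{example}\label{ex:smooth}
Let $s>2$ and $0\in\interior W$. Consider the Chebyshev problem with $d=1$, $\Omega=\R$ and
$f(x,\omega)=2x\sin\omega^{(1)}-\kappa x^2$, where $\kappa\in\{0,1/2\}$. Choose a smooth function $\psi_1$ such that
$\psi_1(\omega)=|\omega|^2-2$ near the origin and $-2<\psi_1\le-1$ on $W\setminus\{0\}$. For this target
$F(x)=2+(1-\kappa)x^2+o(x^2)$, so $x=0$ is a strict local solution.

Every target $\psi$ sufficiently close to $\psi_1$ in $C^2(W)$ therefore has a local solution $x_*$ near zero. Its
extremal points lie near the origin, where $e(x_*,\cdot)$ is strictly concave. Hence there is exactly one extremal point
$\omega_1$. For $s>2$ the field $\xi$ is a Gaussian element of $C^2(W)$ and $\psi_1$ belongs to its Cameron--Martin
space, so this situation occurs with positive probability.

If $\kappa=1/2$, then $e(\cdot,\omega_1)$ is strictly concave and has no local minimiser, so Part~3 of
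Theorem~\ref{thm:main} fails. If $\kappa=0$, then $\omega_1$ lies in the null set $\{\sin\omega^{(1)}=0\}$ and the
alternance is not complete. Thus, Part~2 of Theorem~\ref{thm:main} and Corollary~\ref{cor:rational} fail as well. \qed
\end{example}

The second example shows that in the presence of cone constraints the estimate \eqref{eq:growth} cannot in general be
improved to the second order growth condition.

\begin{example}\label{ex:nonneg}
Let $s\le2$, let $W$ be a polytope, and let us approximate $\xi$ by polynomials $q$ of degree at most $m\ge2$ that are
nonnegative on $W$. For $p=1$, $\sigma_1=1$ and $y_1<0$ the zero polynomial solves the discrete problem and has positive
error. By Theorem~\ref{thm:converse} and convexity, with positive probability there is a best approximation $q$ with a
single extremal point $\omega_1\in\interior W$, whose sign is $1$. By \eqref{eq:cusp}, for every small $t>0$ the
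nonnegative polynomial $q+t|\omega-\omega_1|^2$ has the same uniform error. So the best approximation is not unique with
positive probability. In agreement with \eqref{eq:growth}, all these polynomials have the same value and gradient at
$\omega_1$. \qed
\end{example}

\section{Conclusions}

For $C^2$ subanalytic families and subanalytic constraints on a polytope or a torus, and for Gaussian targets of order
$s\le2$, local solutions of the continuous minimax or Chebyshev problem are almost surely local solutions of generic
discrete problems with at most $d+1$ nodes. This removes the envelope term from second order necessary conditions. For
unconstrained families and interior extremal points it also reduces the almost sure alternation theorem to a question
about finitely many nodes. The proof uses stationarity of the field along flat faces, so curved boundaries and
nonstationary fields are not covered. It also gives no estimate of the size of the neighbourhood in which the reduction
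holds. Such an estimate would be needed for a complexity analysis of methods based on cadres.

\end{document}
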